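\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\A}{\mathcal A}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Short Proofs for Linear Control Problems\\ with $L^1$-norm Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the main theorems of Agrachev and Kazandjian on $L^1$-optimal stabilization of a controllable linear system with control in the Euclidean unit ball. If the system matrix is hyperbolic and the initial state can be steered to the origin in finite time, then the infinite horizon problem has a unique optimal control, and its support is compact. For a finite horizon, the optimal cost is locally Lipschitz in all the data, provided that the initial state is interior to the set of states which can be steered to the origin in the given time.
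\end{abstract}

\section{Introduction}

Minimization of the $L^1$-norm of a bounded control is the classical minimum fuel problem (see \cite{Ha}). Agrachev and Kazandjian \cite{AK} studied it for controllable linear systems with control in the Euclidean unit ball. Their central result \cite[Theorem~3]{AK} concerns the infinite horizon: if the system matrix is hyperbolic and the initial state can be steered to the origin in finite time, then an optimal control exists, is unique, and is eventually switched off for good. Their other main result \cite[Theorem~2]{AK} is the joint continuity of the finite horizon cost in all the data, for initial states interior to the null controllable set. We reprove both theorems in full, using no result of \cite{AK}.

The proof of the first theorem in \cite{AK} solves the problem for every finite horizon by weak compactness, applies the Pontryagin maximum principle, bounds the co-vectors by contradiction as the horizon grows, and invokes a separate uniqueness result for finite horizons. Oishi, Iwata and Nagahara \cite{OIN} obtained a discrete time analogue of the reduction to a finite horizon, with an explicit switch-off time; they also go through finite horizon problems and their optimality conditions. We need none of these steps. We minimize one function of at most $n$ variables, where $n$ is the dimension of the state, and the minimizer gives the control by a formula. A single identity shows that the minimum is attained, that the control is optimal, and that no other control is. For the second theorem, one convex combination replaces the successive limit arguments of \cite{AK}, and it gives local Lipschitz continuity.

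The tools are known. The construction of a control from an extremal problem for the initial co-vector goes back at least to Neustadt \cite{Ne} and underlies the duality method of Lions \cite{Li}. The closest version we know is due to Biccari and Zuazua \cite{BZ}, who minimize a function of the same type on a finite time segment and use analyticity to disregard the corners of the integrand. Our point is that this can be done directly on the half-line, where the decay of the adjoint solutions yields the compact support and the uniqueness at once. The rank condition on a time window is used to bound a co-vector in \cite{AK,OIN} as well. Lemma~1 combines R{\aa}dstr\"om's cancellation of convex sets \cite{Ra} with the convex combination argument of Robinson \cite{Ro}; a similar combination of controls is one of the steps in \cite{AK}. Continuity in the initial state alone, for a scalar control, was proved by Ikeda and Nagahara \cite{IN}.

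\section{Finite Horizon}

Let $U=\{w\in\R^m:|w|\le 1\}$ be the Euclidean unit ball. The control system is
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in U,\quad x(0)=x_0 .
\end{equation}
For $T>0$, let $\U_T$ be the set of measurable functions $u:[0,T]\to U$, and let $J_T(u)=\int_0^T|u(t)|\,dt$. Controls which agree almost everywhere are identified. Co-vectors are written as rows, and $*$ denotes transposition. The solution $x(t;u)$ of \eqref{sys} satisfies
\begin{equation}\label{cauchy}
e^{-tA}x(t;u)=x_0+\int_0^te^{-\tau A}Bu(\tau)\,d\tau .
\end{equation}
Let $\A_T=\A_T(A,B)$ be the convex set of those $x_0$ for which $x(T;u)=0$ for some $u\in\U_T$. For $x_0\in\A_T$, the optimal cost is
$$
\mu_T(x_0;A,B)=\inf\{J_T(u):u\in\U_T,\ x(T;u)=0\}.
$$
The following statement contains \cite[Theorem~2]{AK}.

\begin{theorem}\label{finite}
The set
$$
\Omega=\{(T,x_0;A,B):T>0,\ x_0\in\operatorname{int}\A_T(A,B)\}
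$$
is open, and $(T,x_0;A,B)\mapsto\mu_T(x_0;A,B)$ is locally Lipschitz on $\Omega$.
\end{theorem}

\noindent{\bf Proof.} For an affine map $F:\U_1\to\R^n$, put
$$
\nu(F)=\inf\{J_1(v):v\in\U_1,\ F(v)=0\},\qquad \|F\|=\sup_{v\in\U_1}|F(v)|.
$$
Let $O_r\subset\R^n$ be the open ball of radius $r$ centered at the origin.

\begin{lemma}
Let $F,F':\U_1\to\R^n$ be affine, $F(\U_1)\supset O_r$ and $\|F-F'\|=\delta<r$. Then $F'(\U_1)\supset O_{r-\delta}$ and $\nu(F')\le\nu(F)+\delta/r$.
\end{lemma}

\noindent{\bf Proof of the lemma.} A point $y$ outside the convex set $F'(\U_1)$ is separated from it by a unit row $\xi$. Then
$$
|y|\ge\xi y\ge\sup_{v}\xi F'(v)\ge\sup_v\xi F(v)-\delta\ge r-\delta,
$$
which proves the inclusion.

Now let $F(u)=0$ and $\delta/r<\lambda<1$. The point $-\frac{1-\lambda}{\lambda}F'(u)$ has norm at most $\delta/\lambda-\delta<r-\delta$, so it equals $F'(v)$ for some $v\in\U_1$. The control $(1-\lambda)u+\lambda v$ is then a zero of $F'$, and its cost is at most $J_1(u)+\lambda$. Take the infimum over $u$ and $\lambda$. $\square$

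\medskip
For $\theta=(T,x_0;A,B)$, set
$$
F_\theta(v)=x_0+\int_0^1Te^{-sTA}Bv(s)\,ds,\qquad v\in\U_1 .
$$
By \eqref{cauchy} and the substitution $t=Ts$, we have $F_\theta(\U_1)=x_0-\A_T(A,B)$ and $\mu_T(x_0;A,B)=T\nu(F_\theta)$. The matrix $Te^{-sTA}B$ is smooth in $(s,\theta)$, so $\theta\mapsto F_\theta$ is locally Lipschitz for the norm $\|\cdot\|$.

Let $\theta\in\Omega$. Then $F_\theta(\U_1)\supset O_{4r}$ for some $r>0$. Choose a neighborhood $N$ of $\theta$ on which $\|F_{\theta'}-F_\theta\|\le r$. By the lemma, $F_{\theta'}(\U_1)\supset O_{3r}$ for all $\theta'\in N$, and hence $N\subset\Omega$. For $\theta',\theta''\in N$ we have $\|F_{\theta'}-F_{\theta''}\|\le 2r$, and the lemma, applied in both directions, gives
$$
|\nu(F_{\theta'})-\nu(F_{\theta''})|\le\frac1{3r}\|F_{\theta'}-F_{\theta''}\|.
$$
Thus $\nu(F_\theta)$ is locally Lipschitz on $\Omega$, and so is $T\nu(F_\theta)$. $\square$

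\section{Infinite Horizon}

This section does not use Theorem~\ref{finite}. From now on, as in \cite{AK}, the pair $(A,B)$ satisfies the Kalman rank condition
\begin{equation}\label{kalman}
\operatorname{span}\{A^kBw:w\in\R^m,\ 0\le k\le n-1\}=\R^n .
\end{equation}
Let $\U_\infty$ be the set of integrable functions $u:[0,\infty)\to U$. We regard $\U_T$ as a subset of $\U_\infty$ by extending controls by zero. Put $J_\infty(u)=\int_0^\infty|u(t)|\,dt$, $\A_\infty=\bigcup_{T>0}\A_T$ and
$$
\mu_\infty(x_0)=\inf\{J_\infty(u):u\in\U_\infty,\ x(t;u)\to0\text{ as }t\to\infty\}.
$$
A control is optimal if it realizes this infimum.

Suppose that $A$ is hyperbolic, that is, it has no eigenvalue on the imaginary axis. Write $x=x^++x^-$ for the decomposition $\R^n=E^+\oplus E^-$ into the unstable and stable subspaces of $A$. There are $c,\alpha>0$ such that
$$
|e^{-tA}x^+|\le ce^{-\alpha t}|x^+|,\qquad |e^{tA}x^-|\le ce^{-\alpha t}|x^-|,\qquad t\ge0 .
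$$
Define $B^+w=(Bw)^+$, and let $\mu^+_T(x_0^+)$ be the optimal cost with horizon $T$ for the system $\dot x^+=Ax^++B^+u$ on $E^+$. The linear maps
$$
G(t)=e^{-tA}B^+:\R^m\to E^+
$$
depend analytically on $t$ and decay exponentially as $t\to\infty$.

The next statement is \cite[Theorem~3]{AK}, together with a formula for the control.

\begin{theorem}\label{main}
Let $A$ be hyperbolic, let \eqref{kalman} hold, and let $x_0\in\A_\infty$. Then the infinite horizon problem has exactly one optimal control $u\in\U_\infty$. There is $T>0$ such that $u(t)=0$ for $t>T$ and
$$
\mu_\infty(x_0)=\mu_T^+(x_0^+)=J_T(u).
$$
Moreover, for some $p\in(E^+)^*$,
\begin{equation}\label{control}
u(t)=\begin{cases}(pG(t))^*/|pG(t)|&\text{if $|pG(t)|>1$,}\\ 0&\text{otherwise.}\end{cases}
\end{equation}
\end{theorem}

\noindent{\bf Proof.} Let
$$
\V=\Bigl\{v\in\U_\infty:\ x_0^++\int_0^\infty G(t)v(t)\,dt=0\Bigr\}.
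$$
Project \eqref{cauchy} onto $E^+$. We see that $x(t;v)\to0$ implies $v\in\V$, and that a control $v\in\U_T$ lies in $\V$ exactly when $x(T;v)^+=0$; in that case $x(t;v)\to0$. So all the competitors for $\mu_\infty(x_0)$ and for $\mu_T^+(x_0^+)$ lie in $\V$, and an element of $\V\cap\U_T$ competes for both. It is therefore enough to find a compactly supported control \eqref{control} which is the only minimizer of $J_\infty$ on $\V$.

For a row $a\in\R^{m*}$ and $w\in U$, put
$$
\varphi(a)=\max\{|a|-1,0\},\qquad d(a,w)=\varphi(a)-aw+|w| .
$$
Since $aw-|w|\le(|a|-1)|w|\le\varphi(a)$, we have $d\ge0$. If $|a|<1$, then $d(a,w)=0$ exactly for $w=0$; if $|a|>1$, then $d(a,w)=0$ exactly for $w=a^*/|a|$. In both cases this $w$ is the gradient of $\varphi$ at $a$. Consider the function
$$
\Phi(p)=px_0^++\int_0^\infty\varphi(pG(t))\,dt,\qquad p\in(E^+)^*.
$$
It is finite and continuous, because $\varphi(0)=0$, $\varphi$ is $1$-Lipschitz and $G$ is integrable. By the definition of $\V$,
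\begin{equation}\label{identity}
\Phi(p)+J_\infty(v)=\int_0^\infty d(pG(t),v(t))\,dt,\qquad p\in(E^+)^*,\ v\in\V .
\end{equation}

\smallskip
\noindent{\it The function $\Phi$ attains its minimum.} Let $x_0\in\A_{T_0}$, so that there is $v\in\V\cap\U_{T_0}$. Use this $v$ in \eqref{identity}. Its cost is at most $T_0$. On the right-hand side keep only the segment $[T_0,T_0+1]$, where $v=0$. We get
\begin{equation}\label{coercive}
\Phi(p)\ge\int_{T_0}^{T_0+1}|pG(t)|\,dt-T_0-1 .
\end{equation}
The integral of $|pG(t)|$ over any segment of positive length is a norm in $p$. Indeed, if it vanishes, then $pG\equiv0$ by analyticity; differentiation at $t=0$ gives $p(A^kBw)^+=0$ for all $k$ and $w$, and $p=0$ by \eqref{kalman}. Hence $\Phi(p)\to\infty$ as $|p|\to\infty$. Fix a minimizer $p$ and define $u$ by \eqref{control}.

\smallskip
\noindent{\it The control $u$ has compact support and lies in $\V$.} The function $|pG(t)|^2$ is analytic on $\R$ and tends to zero as $t\to+\infty$. So $u$ vanishes after some time $T>0$, and $|pG(t)|=1$ for only finitely many $t\ge0$. At all other times, $\varphi$ is differentiable at $pG(t)$ with gradient $u(t)$. For any $q\in(E^+)^*$, dominated convergence with the majorant $|qG(t)|$ now gives
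$$
0=\frac{d}{ds}\Big|_{s=0}\Phi(p+sq)=q\Bigl(x_0^++\int_0^\infty G(t)u(t)\,dt\Bigr).
$$
Thus $u\in\V$.

\smallskip
\noindent{\it The control $u$ is the only minimizer.} For almost every $t$, the nonnegative function $w\mapsto d(pG(t),w)$ vanishes at $w=u(t)$ and nowhere else in $U$. By \eqref{identity}, $J_\infty(u)=-\Phi(p)$, while $J_\infty(v)>-\Phi(p)$ for every other $v\in\V$. $\square$

\medskip
The same formulas give a bound for the switch-off time. They also give the two remaining results of \cite[Section~3]{AK} on hyperbolic systems, namely Corollary~2 and Theorem~4 of that paper.

\begin{corollary}
Let $A$ be hyperbolic and let \eqref{kalman} hold. There is $C\ge1$, depending only on $A$ and $B$, such that for any $T_0>0$ and $x_0\in\A_{T_0}$ one can take $T=T_0+\frac1\alpha\ln(C(1+T_0))$ in Theorem~\ref{main}.
\end{corollary}

\noindent Indeed, the minimizer satisfies $\Phi(p)\le\Phi(0)=0$. Put $q=pe^{-T_0A}$. Then \eqref{coercive} gives $\int_0^1|qG(s)|\,ds\le1+T_0$. This integral is a norm in $q$, so $|pG(T_0+s)|=|qG(s)|\le C(1+T_0)e^{-\alpha s}$ for $s\ge0$, and \eqref{control} applies.

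\begin{corollary}
Let $A$ be hyperbolic and let \eqref{kalman} hold. Then $\mu_\infty$ is convex and continuous on $\A_\infty$.
\end{corollary}

\noindent Indeed, $\mu_\infty(x_0)=\max_p(-\Phi(p))$ is a maximum of affine functions of $x_0$, and a finite convex function on an open convex set is continuous. The set $\A_\infty$ is an increasing union of convex sets. It is open because $\A_{T+1}=\A_T+e^{-TA}\A_1$ and $0\in\operatorname{int}\A_1$. The last fact holds since, by \eqref{kalman}, the linear map $v\mapsto\int_0^1e^{-tA}Bv(t)\,dt$ from $L^\infty$ to $\R^n$ is onto.

\begin{corollary}
Let $E^+=\R^n$ and let \eqref{kalman} hold. Let $u\in\U_T$ satisfy $x(T;u)=0$ and $x(t;u)\ne0$ for $t<T$. Then $u$, extended by zero, is optimal for the infinite horizon problem if and only if there is a solution of $\dot p=-pA$ such that
\begin{enumerate}
\item $u(t)$ maximizes $p(t)Bw-|w|$ over $w\in U$ for almost all $t\in[0,T]$;
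\item $|p(T)B|=1$, and $|p(t)B|\le1$ for all $t\ge T$.
\end{enumerate}
\end{corollary}

\noindent{\bf Proof.} Here $p(t)B=p(0)G(t)$, and $\varphi(a)=\max_{w\in U}(aw-|w|)$. The two conditions imply $d(p(t)B,u(t))=0$ for almost all $t\ge0$. By \eqref{identity}, $u$ then minimizes $J_\infty$ on $\V$, so it is optimal.

Conversely, an optimal $u$ has the form \eqref{control}, and $p(t)=pe^{-tA}$ satisfies the first condition. Since $u$ vanishes after $T$, we have $|p(t)B|\le1$ for $t\ge T$. If $|p(T)B|<1$, then $u$ also vanishes on some segment $[T-\varepsilon,T]$, and $x(T-\varepsilon;u)=0$, contrary to the assumption. $\square$

\section{A Two-dimensional Example}

Take the linearized inverted pendulum $\dot x^1=x^2$, $\dot x^2=x^1+u$, $|u|\le1$. The function $z=x^1+x^2$ is a coordinate on $E^+$ which vanishes on $E^-$, and $\dot z=z+u$. In this coordinate $G(t)=e^{-t}$, and any $x_0\in\A_\infty$ has $|z_0|<1$. We find
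$$
\Phi(p)=\begin{cases}pz_0&\text{if $|p|\le1$,}\\ pz_0+|p|-1-\ln|p|&\text{if $|p|\ge1$.}\end{cases}
$$
For $z_0\ne0$, the minimum is at $p=-\operatorname{sign}(z_0)/(1-|z_0|)$. By \eqref{control}, the optimal control equals $-\operatorname{sign}(z_0)$ until the time $-\ln(1-|z_0|)$ and is zero afterwards. This time is also the value of $\mu_\infty(x_0)=-\min\Phi$.

\section{Conclusion}

For a controllable hyperbolic system and $x_0\in\A_\infty$, the existence, uniqueness and compact support of the optimal control all come from a minimizer of $\Phi$ and identity \eqref{identity}. For a finite horizon and $x_0\in\operatorname{int}\A_T$, the robustness of the cost comes from a perturbation estimate for affine maps on a convex set. Neither argument uses the maximum principle or compactness in a space of controls.

\end{document}
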